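# Estimating the Loss of Arbitrary Predictors from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to estimate the loss that a denoiser or a learning algorithm actually incurs, using only the noisy data on which it was run. Known estimators need the algorithm to be stable, smooth, or of limited capacity. We show that random noise removes the need for such assumptions. One black-box procedure estimates the realized losses of $K$ arbitrary denoisers. Given the feature distribution, it also estimates the test errors of $K$ arbitrary classifiers trained on the entire sample. For $n$ observations and a fixed flip rate, the minimax fourth moment of the estimation error is $\tilde\Theta(\min\{1,\ln(2K)/\sqrt n\})$. For a single learning algorithm, consistent estimation is possible exactly when the expected number of flipped labels tends to infinity.

## 1. Introduction

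Loss estimation is a basic task in learning. An algorithm receives data and produces a prediction, and we wish to know how good that prediction is without setting data aside. A typical example is image denoising, where there is one noisy image and no clean copy. Another is a classifier trained on every available label.

The quantity of interest is the *realized* loss, which can be far from the expected loss. Consider an algorithm that outputs a perfect classifier or its negation, according to the parity of the noisy labels. Its expected error is about $1/2$, while its realized error is $0$ or $1$.

The standard tools are unbiased loss estimators and cross-validation. Their guarantees restrict the algorithm, and both can fail without such restrictions (Kearns and Ron, 1999; Ordentlich, 2020). These failures concern particular estimators. They leave open the following question: *can the realized loss of every algorithm be estimated consistently by some estimator?*

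We answer positively when the data are corrupted by random noise. Our starting point is the treatment of noisy feedback by Resler and Mansour (2018). Flipping bits with probability $p$ multiplies the signal by $\epsilon=1-2p$, so dividing by $\epsilon$ gives unbiased feedback for an online update.

Since these factors multiply, the observed data can be viewed as slightly cleaner data to which noise was added. The symbols overwritten by the added noise provide unbiased feedback. We use it to update a *surrogate* for the ground truth, and we score each prediction against the surrogate. If the scores were often wrong, slightly cleaner data would give a noticeably better surrogate. This is impossible, because the two noise levels are almost indistinguishable.

Figure 1 summarizes the results. There, $\mathrm{Err}$ is the largest estimation error among the $K$ predictors.

| Setting | Upper bound on $\mathrm E[\mathrm{Err}^4]$ | Lower bound on the probability of a constant error |
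|---|---|---|
| Denoising, fixed $p$ | $\tilde O(\ln(2K)/\sqrt n)$ | $\Omega(\ln(2K)/\sqrt n)$ |
| Classification, fixed $p$ | $\tilde O(\ln(2K)/\sqrt n)$ | $\Omega(\ln(2K)/\sqrt n)$ |
| Classification, $K=1$, varying $p$ | $\tilde O(1/\sqrt{np})$ | $\Omega(1/\sqrt{np})$ |
| Classification, unknown feature distribution | $1$ | $\Omega(1)$ |

*Figure 1: Summary of results for $0<p\le1/4$. All bounds are capped at $1$.*

These bounds determine when consistent estimation is possible. Up to logarithms, they also determine every moment of order at least four, and the failure probability at any fixed small accuracy. They do not determine the *typical* error. For one denoiser we place it between $n^{-1/6}$ and $n^{-1/8}$, up to logarithms.

### Related work

Denoising an unknown individual sequence through a known channel was studied by Weissman et al. (2005). Ordentlich, Viswanathan and Weinberger (2009) studied the concentration of loss estimators for particular denoisers. The closest work is Ordentlich (2020), which gives a counterexample to the standard loss estimation approach. It then adds noise in order to match the better *expected* loss of two arbitrary denoisers on the binary symmetric channel. We estimate the realized losses of the original denoisers, and so we can compete with the best *realized* loss.

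For Gaussian noise, Bellec and Zhang (2021) bound the error of the estimator of Stein (1981) through the derivatives of the denoiser. Splitting an observation by adding noise appears in Oliveira et al. (2021) and Leiner et al. (2021). Used directly, it evaluates the algorithm on noisier data than the data at hand.

For classification, stability-based guarantees are due to Devroye and Wagner (1979), Kearns and Ron (1999), and Bousquet and Elisseeff (2002). Luo and Barber (2024) prove limits on black-box evaluation without distributional assumptions. Progressive validation (Blum et al., 1999) evaluates a randomly chosen intermediate hypothesis. Kääriäinen (2005) uses unlabeled data to transfer error bounds between classifiers that rarely disagree.

Our update, which moves along a violated test, is the one behind regularity lemmas and private query release (Trevisan et al., 2009; Hardt and Rothblum, 2010). The analysis is related to the decorrelation lemma of Montanari (2008) and to the finite-size argument of Chayes et al. (1986).

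**Paper Organization:** Section 2 defines the model and the general scheme. Section 3 treats denoising and Section 4 treats classification, each with an algorithm and impossibility results. Section 5 lists open questions. The proofs are in the appendices.

## 2. Model

Let $B$ be a closed convex subset of the unit ball of a Hilbert space, with $0\in B$. An unknown $x\in B$ generates data $Z\sim Q_x$. A *predictor* is an arbitrary measurable map $f$ from data to $B$. We are given predictors $f_1,\dots,f_K$.

Fix $p\in(0,1/2)$ and let $\epsilon=1-2p$. We consider two main settings. In both, $B$ is the set of functions with values in $[-1,1]$.

1. **Denoising.** The clean sequence is $x\in\{\pm1\}^n$, and $Z$ is obtained by flipping each bit independently with probability $p$. The inner product is $\langle f,x\rangle=\frac1n\sum_i f_ix_i$.
2. **Classification.** The data are $n$ i.i.d. examples $(U_i,Y_i)$. The feature $U_i$ has a known distribution $\mu$. A clean label in $\{\pm1\}$ is drawn with mean $x(U_i)$, and it is flipped with probability $p$ to give $Y_i$. The inner product is that of $L^2(\mu)$.

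The realized loss of predictor $k$ is
$$\ell_k=\frac{1-\langle f_k(Z),x\rangle}{2}.$$
For $\pm1$-valued predictions, this is the fraction of wrong bits in the first setting and the clean test error in the second. An estimator sees $Z$ and outputs $\hat\ell_1,\dots,\hat\ell_K$. Its error is
$$\mathrm{Err}=\max_k|\hat\ell_k-\ell_k|.$$

Our upper bounds only call the predictors as black boxes. Our lower bounds hold even for randomized estimators that know the predictors completely.

The algorithms use one property of the noise.

**Definition 1.** A model is *$(\sigma,c_0)$-splittable*, where $0<c_0\le1$, if the following holds for every $s\in[1,\sigma]$. There is a randomized map $\mathrm{SPLIT}(z,s)$, not depending on $x$, that returns data $z'$ and a function $\mathrm{EST}:B\to\mathbb R$. For every $x$ there is a distribution $Q_x^s$ such that:

1. $\mathrm{TV}(Q_x^s,Q_x)\le s/\sigma$.
2. If $Z\sim Q_x^s$, then $Z'\sim Q_x$.
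3. If $Z\sim Q_x^s$, then for every predictor $f$ and every $a\in(0,1]$,
$$\Pr\big[\,|\mathrm{EST}(f(Z'))-\langle f(Z'),x\rangle|>a\,\big]\le4e^{-c_0sa^2}.$$

The distribution $Q_x^s$ describes slightly cleaner data, and it appears only in the analysis. All our estimators are instances of the following scheme, and they differ only in SPLIT.

> **Algorithm 1: $\mathrm{SURROGATE}(z)$**
>
> **Parameters:** $r\in(0,1)$, a finite set of scales $\mathcal A$, and sizes $s_a$ for $a\in\mathcal A$.
>
> 1. With probability $r$, return $0$.
> 2. Draw $a\in\mathcal A$ with probability proportional to $a^2$.
> 3. Let $(z',\mathrm{EST})=\mathrm{SPLIT}(z,s_a)$.
> 4. Let $m'=\mathrm{SURROGATE}(z')$, using fresh randomness.
> 5. Let $d_k=\mathrm{EST}(f_k(z'))-\langle f_k(z'),m'\rangle$, and choose $k$ maximizing $|d_k|$.
> 6. If $|d_k|<2a$, return $m'$. Otherwise return the projection onto $B$ of $m'+a\,\mathrm{sign}(d_k)f_k(z')$.

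**Theorem 2.** *Consider a $(\sigma,c_0)$-splittable model and let $r=\min\{1,\ln(2K)/\sigma\}$. There is a procedure that calls each predictor at most $1/r$ times in expectation and returns $m\in B$ such that, for every $x$,*
$$\mathrm E\Big[\max_k\langle f_k(Z),x-m\rangle^4\Big]\le C\,r\ln^2(e/r).$$
*The constant $C$ depends only on $c_0$. For small $r$ the procedure is Algorithm 1, and otherwise it returns $0$.*

The random stopping rule makes the recursive call a copy of the whole algorithm. The proof (Appendix A) therefore examines a single update. We estimate the losses by $\hat\ell_k=(1-\langle f_k(Z),m\rangle)/2$.

**Notations:** We write $\psi(r)=r\ln^2(e/r)$ for $0<r\le1$, and $\psi(r)=1$ for $r>1$. The letters $c,C$ denote positive constants that may change between occurrences. A subscript shows what they depend on.

## 3. Denoising model

### 3.1 Algorithm

Let $\tau=s/n$ and $\epsilon'=\epsilon/(1-\tau)$. SPLIT puts each coordinate in a set $T$ independently with probability $\tau$. It forms $z'$ by replacing the coordinates in $T$ with uniform signs, and it returns
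$$\mathrm{EST}(f)=\frac1s\sum_{i\in T}f_i\Big(\frac{z_i}{\epsilon'}+\epsilon z'_i\Big).$$
The first term is the unbiased estimator used by Resler and Mansour (2018), in $\pm1$ notation. The second corrects for the fact that replaced coordinates are more likely to be wrong in $z'$.

**Theorem 3.** *In the denoising setting, for any $K$ denoisers and any $x$,*
$$\mathrm E[\mathrm{Err}^4]\le C_p\,\psi\big(\ln(2K)/\sqrt n\big).$$

The proof is in Appendix B. If $\hat k$ minimizes $\hat\ell_k$, then $\ell_{\hat k}\le\min_k\ell_k+2\,\mathrm{Err}$. Jensen's inequality gives the following bound, in which the minimum is inside the expectation.

**Corollary 4.** $\ \mathrm E[\ell_{\hat k}]\le\mathrm E[\min_k\ell_k]+C_p\,\psi(\ln(2K)/\sqrt n)^{1/4}$.

### 3.2 Impossibility results

The first lower bound matches Theorem 3 up to the logarithmic factor. The clean sequence is drawn from a random code, and the denoisers output the codewords closest to $Z$. When another codeword is exactly as close as the true one, no estimator can tell them apart. The proof is in Appendix C.

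**Theorem 5.** *Fix $p\in(0,1/4]$. For all sufficiently large $n$ and every $K\ge1$, there are $K$ denoisers such that every estimator satisfies, for some $x$,*
$$\Pr[\mathrm{Err}\ge p/4]\ge c_p\min\{1,\ln(2K)/\sqrt n\}.$$

Hence the losses of every family of $K$ denoisers can be estimated consistently if and only if $\ln K=o(\sqrt n)$.

The second lower bound shows that the typical error can also be much larger than $n^{-1/2}$. We superimpose $n^{1/3}$ weak codes, so that with constant probability one of them is on the verge of being decodable. The proof is in Appendix D.

**Theorem 6.** *Fix $p\in(0,1/2)$. For all sufficiently large $n$, there is a single denoiser such that every estimator satisfies, for some $x$,*
$$\Pr\big[\mathrm{Err}\ge c_p\,n^{-1/6}/\ln^3n\big]\ge c_p.$$

### 3.3 General noise distributions

The scheme is not specific to bit flips (proof in Appendix E).

**Theorem 7.** *The bound $\mathrm E[\mathrm{Err}^4]\le C\psi(\ln(2K)/\sqrt n)$ is achievable for arbitrary denoisers in both of the following models.*

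1. *The noise is a known finite memoryless channel $W$ with positive entries and linearly independent rows. The loss is the average of a per-symbol loss with values in $[0,1]$. Here $C$ depends on $W$.*
2. *The data are $Z\sim N(x,I_n)$ and the loss is the mean squared error. The signal and the predictions have mean square at most $1$. Here $C$ is absolute.*

## 4. Classification model

### 4.1 Algorithm

With $\tau$, $\epsilon'$ and $T$ as before, SPLIT replaces each example in $T$ by a fresh feature from $\mu$ with a uniform label. It computes the feedback from the removed examples:
$$\mathrm{EST}(f)=\frac1{s\epsilon'}\sum_{i\in T}Y_if(U_i).$$

**Theorem 8.** *In the classification setting, for any $K$ learning algorithms, any $\mu$ and any $x$,*
$$\mathrm E[\mathrm{Err}^4]\le C\,\psi\big(\ln(2K)/\sqrt{np}\big).$$
*The constant $C$ is absolute for $p\le1/4$, and depends only on $p$ otherwise.*

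The proof is in Appendix B. The classifiers being evaluated are trained on all $n$ examples.

As in Resler and Mansour (2018), the exact noise rate is not needed for comparing predictors. Suppose we know only that $p\ge p_0>0$. We run the estimator with $p_0$ and treat the remaining noise as part of the clean labels. This multiplies $x$ by $(1-2p)/(1-2p_0)$, which preserves the order of the losses. Moreover, $p_0+(1-2p_0)\hat\ell_k$ estimates the test error on noisy labels, with the bound of Theorem 8 for $p_0$.

### 4.2 Impossibility result

**Theorem 9.** *Let $p\in(0,1/4]$, $n\ge64$ and $K\ge1$. There are a distribution $\mu$ and $K$ learning algorithms such that every estimator satisfies, for some $x$,*
$$\Pr[\mathrm{Err}\ge1/4]\ge c\min\Big\{1,\frac{1+\ln K/\ln(1/p)}{\sqrt{np}}\Big\}.$$

The proof is in Appendix C. For $K=1$ the algorithm is empirical risk minimization over a finite class. Together with Theorem 8, this shows how much noise is needed.

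**Corollary 10.** *Let $p=p_n\in(0,1/4]$. The test error of an arbitrary learning algorithm can be estimated consistently, uniformly over algorithms and distributions, if and only if $np_n\to\infty$.*

### 4.3 Importance of knowing the feature distribution

Our estimator uses $\mu$ to draw features and to compute inner products. Some access to $\mu$ beyond the sample is necessary (proof in Appendix F).

**Theorem 11.** *Suppose that $\mu$ is unknown. For every $n$ and $p$, there is a learning algorithm such that every estimator satisfies $\Pr[\mathrm{Err}\ge1/4]\ge1/4$ for some $\mu$ and $x$.*

## 5. Discussion

We showed that noise in the data can replace stability of the algorithm as the basis for loss estimation. We also found how much noise is needed, and how many algorithms can be evaluated at once.

The main remaining question is the exponent of the typical error for one denoiser, which lies between $1/8$ and $1/6$. We also leave open the logarithmic factors, and channels with zero entries.

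## References

- P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 2021.
- A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for k-fold and progressive cross-validation. *COLT*, 1999.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- J. T. Chayes, L. Chayes, D. S. Fisher, and T. Spencer. Finite-size scaling and correlation lengths for disordered systems. *Physical Review Letters*, 1986.
- L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 1979.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- M. Kääriäinen. Generalization error bounds using unlabeled data. *COLT*, 2005.
- M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 1999.
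- J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: Splitting a single data point. arXiv:2112.11079, 2021.
- Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- N. L. Oliveira, J. Lei, and R. J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447, 2021.
- E. Ordentlich. Denoising as well as the best of any two denoisers. arXiv:2007.05905, 2020.
- E. Ordentlich, K. Viswanathan, and M. J. Weinberger. On concentration for denoiser-loss estimators. *ISIT*, 2009.
- A. Resler and Y. Mansour. Adversarial online learning with noise. arXiv preprint, 2018.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.
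- L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Universal discrete denoising: Known channel. *IEEE Transactions on Information Theory*, 2005.

## Appendix A. Proof of Theorem 2

**Parameters.** Let $r_0\le1/2$ be a small constant depending on $c_0$. If $r>r_0$, then $m=0$ satisfies the bound. Otherwise set
$$J=\lceil\tfrac14\log_2(1/r)\rceil,\qquad\mathcal A=\{2^{-1},\dots,2^{-J}\},\qquad\Lambda=\frac{\ln(4K/r)}{c_0},\qquad s_a=\frac{\Lambda}{a^2}.$$
We have $1\le\Lambda\le Cr\sigma\ln(e/r)$ and $a^{-2}\le4r^{-1/2}$. Thus
$$1\le s_a\le C\sqrt r\ln(e/r)\,\sigma\le\sigma$$
when $r_0$ is small enough. The expected number of splits is $(1-r)/r$. Counting the call on $Z$, each predictor is called $1/r$ times in expectation.

For $Z\sim Q_x$ and $m=\mathrm{SURROGATE}(Z)$, define
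$$\Delta=\max_k|\langle f_k(Z),x-m\rangle|,\qquad\Phi=\mathrm E\|x-m\|^2.$$
Let $\Phi_a$ be the same expectation as $\Phi$, conditioned on the outermost call not stopping and choosing scale $a$.

**One update.** Run lines 3–6 with scale $a$ on data drawn from $Q_x^{s_a}$. Call the output $\tilde m$, and let
$$\Delta'=\max_k|\langle f_k(Z'),x-m'\rangle|.$$
By condition 2 of Definition 1, $Z'\sim Q_x$. The recursive call sees only $Z'$, so $(Z',m')$ has the same distribution as the pair $(Z,m)$ above.

Let $F$ be the event that $|\mathrm{EST}(f_k(Z'))-\langle f_k(Z'),x\rangle|>a$ for some $k$. Condition 3 gives $\Pr[F]\le4Ke^{-c_0\Lambda}=r$.

Suppose that $F$ does not occur. If $\Delta'\ge3a$, then line 6 performs an update. Whenever it performs an update, $\mathrm{sign}(d_k)\langle f_k(Z'),x-m'\rangle\ge a$. Projection onto $B$ does not increase the distance to $x$, so an update gives
$$\|x-\tilde m\|^2\le\|x-m'\|^2-2a^2+a^2.$$
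Squared distances in $B$ lie in $[0,4]$. Therefore, in all cases,
$$\|x-\tilde m\|^2\le\|x-m'\|^2-a^2\mathbf 1\{\Delta'\ge3a\}+5\cdot\mathbf 1_F.$$
Taking expectations,
$$\mathrm E\|x-\tilde m\|^2\le\Phi-a^2\Pr[\Delta\ge3a]+5r.$$
Replacing the input distribution $Q_x^{s_a}$ by $Q_x$ turns the left side into $\Phi_a$. By condition 1, this changes it by at most $4s_a/\sigma$. Hence
$$\Phi_a\le\Phi-a^2\Pr[\Delta\ge3a]+5r+\frac{4\Lambda}{a^2\sigma}.\tag{1}$$

**Averaging over scales.** Let $A=\sum_{a\in\mathcal A}a^2\le1/3$. Lines 1 and 2 give
$$\Phi\le r+(1-r)\sum_a\frac{a^2}{A}\Phi_a.$$
We substitute (1), and use $\Phi\ge0$ and $r\le1/2$, to obtain
$$\sum_a a^4\Pr[\Delta\ge3a]\le A\Big(\frac r{1-r}+5r\Big)+\frac{4J\Lambda}\sigma\le Cr\ln^2(e/r).$$
Since $\Delta\le2$, either $\Delta<3\cdot2^{-J}$ or $3a\le\Delta<6a$ for some $a\in\mathcal A$. Consequently,
$$\mathrm E[\Delta^4]\le81r+6^4\sum_a a^4\Pr[\Delta\ge3a]\le Cr\ln^2(e/r).\qquad\blacksquare$$

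## Appendix B. Proofs of Theorems 3 and 8

We verify Definition 1 with $\sigma=\sqrt{np}$ and then apply Theorem 2. For $1\le s\le\sigma$ we have $\tau=s/n\le p$, so $\epsilon'\le1$. Let $Q_x^s$ be the same model with flip rate $p'=(1-\epsilon')/2$.

**Conditions 1 and 2.** SPLIT multiplies the mean of each bit, or the conditional mean of each label, by $1-\tau$. It also preserves the feature distribution. Since $(1-\tau)\epsilon'=\epsilon$, condition 2 holds.

Next, $p-p'=\epsilon'\tau/2\le\tau/2$. The KL divergence between the two distributions of the flips is at most
$$\frac{n(p-p')^2}{p(1-p)}\le\frac{n\tau^2}{2p}.$$
Pinsker's inequality and data processing give $\mathrm{TV}(Q_x^s,Q_x)\le s/(2\sigma)$.

**Condition 3 for denoising.** Condition on $Z'$, which fixes $f=f(Z')$. The pairs $(\mathbf 1\{i\in T\},Z_i)$ remain independent, and Bayes' rule gives
$$\Pr[i\in T\mid Z']=\frac{\tau}{1+\epsilon x_iZ'_i}\le\frac\tau{2p}.$$
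Given also $i\in T$, the bit $Z_i$ has mean $\epsilon'x_i$. The $i$-th term of EST therefore has conditional mean
$$\frac1s\cdot\frac{\tau f_i(x_i+\epsilon Z'_i)}{1+\epsilon x_iZ'_i}=\frac{f_ix_i}n,$$
where we used $x_i^2=1$. Each term is at most $2/(\epsilon s)$ in absolute value, and the second moments sum to at most $2/(p\epsilon^2s)$. Bernstein's inequality gives condition 3 with $c_0=p\epsilon^2/6$.

**Condition 3 for classification.** By the Chernoff bound, $\big||T|-s\big|\le as/2$ except with probability $2e^{-sa^2/12}$. Condition on such a set $T$ and on $Z'$.

The removed examples are i.i.d. with flip rate $p'$. So the conditional mean of $\mathrm{EST}(f)$ is $(|T|/s)\langle f,x\rangle$, which is within $a/2$ of $\langle f,x\rangle$. There are at most $3s/2$ terms, each bounded by $1/(\epsilon s)$. By Hoeffding's inequality, a deviation from the mean larger than $a/2$ has probability at most $2e^{-\epsilon^2sa^2/12}$. Thus $c_0=\epsilon^2/12$ suffices. $\blacksquare$

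## Appendix C. Proofs of Theorems 5 and 9

**Lemma 12.** *Let $p\in(0,1/4]$ and $n\ge64$. There is an integer $M$ with the following property. Let $D_0\sim\mathrm{Bin}(n,p)$ and $D_1,\dots,D_{M-1}\sim\mathrm{Bin}(n,1/2)$ be independent. Let $\mathcal T$ be the event that:*

- *$\lfloor np\rfloor\le D_0\le n/3$;*
- *$D_a=D_0$ for some $a\ge1$;*
- *$D_a\le D_0$ for at most $K$ indices $a\ge1$.*

*Then*
$$\Pr[\mathcal T]\ge c\min\Big\{1,\frac{1+\ln K/\ln(1/p)}{\sqrt{np}}\Big\}.$$

**Proof.** Let $j_0=\lfloor np\rfloor$ and $\lambda_j=(M-1)\binom nj2^{-n}$. Since $\binom nj2^{-n}\le n^{-1/2}\le1/8$, we can choose $M$ so that $\lambda_{j_0}\in[1/8,1/4]$.

Consider an integer $j$ with
$$0\le j-j_0\le\min\{\ln K/\ln(1/p),\sqrt{np}\}.$$
Then $j\le n/3$. For $j_0\le i<j$, the ratio $\lambda_{i+1}/\lambda_i=(n-i)/(i+1)$ lies in $[1,1/p]$. Hence $1/8\le\lambda_j\le K/4$. Also $\lambda_{i-1}\le\lambda_i/2$ for $i\le n/3$, so $\sum_{i\le j}\lambda_i\le K/2$.

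With probability at least $1-e^{-1/8}$, some $a\ge1$ has $D_a=j$. Condition on the first such index. This does not increase the probability that any other variable is at most $j$. By Markov's inequality, with probability at least $1/2$, fewer than $K$ of the others are at most $j$.

Thus $\Pr[\mathcal T\mid D_0=j]\ge c$. Stirling's formula gives $\Pr[D_0=j]\ge c/\sqrt{1+np}$ throughout this range. Summing over $j$ proves the lemma. $\blacksquare$

**Proof of Theorem 9.** Let $\mu$ be uniform on $\{\pm1\}^M$. Draw the target uniformly from the $M$ coordinate functions. Algorithm $k$ outputs the coordinate with the $k$-th smallest number of training mistakes. Ties are broken by index, and if $K>M$ the remaining algorithms repeat the first.

The mistake counts are distributed as in Lemma 12, with $D_0$ belonging to the target. Reveal $D_0$ to the estimator. Then $\mathcal T$ is determined by what the estimator knows. The likelihood of a coordinate depends only on its mistake count. So the target is conditionally uniform on the set $S$ of coordinates with exactly $D_0$ mistakes.

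On $\mathcal T$ we have $|S|\ge2$, and all but at most one member of $S$ is output by some algorithm. Take two members of $S$. One of them is an output, whose loss is $0$ if it is the target and $1/2$ if the other is the target. A given estimate can therefore have $\mathrm{Err}<1/4$ for at most one member of $S$.

It follows that $\Pr[\mathrm{Err}\ge1/4]\ge\Pr[\mathcal T]/2$ on average over the target, and hence for some target. $\blacksquare$

**Proof of Theorem 5.** We may assume $K\le p^{-\sqrt{np}}$. At that value the claimed bound is already a constant, and for larger $K$ we can repeat denoisers.

Draw $M$ independent uniform codewords in $\{\pm1\}^n$, and let $x$ be a uniformly chosen one. Denoiser $k$ outputs the $k$-th closest codeword to $Z$, with the conventions above. The Hamming distances to $Z$ are distributed as in Lemma 12. Let $S$ be the set of indices at distance $D_0$.

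Given $Z$ and all the distances, the codewords in $S$ are independent and uniform on the sphere of radius $j=D_0$ around $Z$. On $\mathcal T$, the sets where two of them differ from $Z$ have expected overlap $j^2/n\le j/3$. By Hoeffding's inequality for sampling without replacement, the overlap exceeds $j/2$ with probability at most $e^{-j/18}$.

For large $n$ we have $(K+1)^2e^{-j/18}\le1/2$. So, with probability at least $1/2$ given $\mathcal T$, all pairs in $S$ are at distance at least $j\ge np/2$.

Given the codebook, $Z$ and $D_0$, the true index is uniform on $S$. The previous argument now gives $\Pr[\mathrm{Err}\ge p/4]\ge\Pr[\mathcal T]/4$. This holds for estimators that know the codebook. Hence there is a fixed codebook whose Bayes failure probability is at least this large. $\blacksquare$

## Appendix D. Proof of Theorem 6

In this appendix, norms and inner products are the unnormalized Euclidean ones. Constants may depend on $p$.

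**Step 1: Gaussian blocks.** Let $b$ be an even integer closest to $n^{2/3}$. We use $\lfloor n/b\rfloor$ independent blocks. Each has a codebook of $M=2^{b/2}$ independent vectors $y_a\sim N(0,I_b)$.

With probability $1/2$, the signal $y$ of the block is a uniformly chosen codeword. Otherwise it is a *fresh* $N(0,I_b)$ vector. The observation is $g=y+\zeta$, with $\zeta\sim N(0,I_b)$.

Given the codebook and $g$, the posterior odds of codeword $a$ against a fresh signal are
$$w_a=\exp\big(\|g\|^2/4-\|g-y_a\|^2/2\big).$$
A fresh signal has posterior $N(g/2,I_b/2)$.

Call the block *ambiguous* if $\sum_a w_a\le5$ and some index $a$, called a witness, satisfies
$$w_a\ge1,\qquad\sqrt b/2\le\|y_a-g/2\|\le\sqrt b.$$
In an ambiguous block, the witness and the fresh alternative each have posterior probability at least $1/6$.

We claim that a block is ambiguous with probability at least $c/\sqrt b$. Condition on index $a$ being used. Then
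$$\ln w_a=\tfrac12\langle g/\sqrt2-\zeta,\ g/\sqrt2+\zeta\rangle.$$
The two vectors are independent centered Gaussians with covariances $(2\mp\sqrt2)I_b$. Conditioning on one of them shows that $\Pr[0\le\ln w_a\le1]\ge c/\sqrt b$.

Since $y_a-g/2\sim N(0,I_b/2)$, the norm condition fails with probability at most $2e^{-cb}$. Given $(g,y_a)$, every other weight has mean $1/M$, so their sum is at most $2$ with probability at least $1/2$. As $e+2<5$, the claim follows.

There are $\Theta(\sqrt b)$ blocks. Hence some block is ambiguous with probability at least $c$.

**Step 2: Simulation by bit flips.** Concatenate the signals and pad them with zeros to length $n$. Concatenate the observations and pad them with independent standard Gaussians. Apply an independent uniformly random orthogonal matrix $O$ to both. This gives vectors $\theta$ and $G$, where $G-\theta$ is standard Gaussian and independent of the codebooks, the signals and $O$.

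Let $\gamma=1/\ln^2n$. Draw independent uniform signs $Z\in\{\pm1\}^n$ and put $R=G-\gamma Z$. Condition on the codebooks, the signals, $O$ and $R$. The probability that $Z=z$ is then proportional to $\prod_i\exp(\gamma z_i(\theta_i-R_i))$. So the $Z_i$ are conditionally independent, with means
$$t_i=\tanh(\gamma(\theta_i-R_i)).$$

The event $H=\{\max_i|\theta_i-R_i|\le\ln n\}$ has probability $1-o(1)$. On $H$ we have $|t_i|\le\epsilon$ for large $n$. Thus, on $H$, the same conditional distribution of $Z$ arises by drawing independent signs $X_i$ with means $t_i/\epsilon$ and flipping each with probability $p$.

We use this representation to define the clean sequence $X$ on $H$. Off $H$ we let $X$ be all ones. The resulting joint distribution is within $o(1)$ in total variation of the one in which $Z$ is always generated by flipping $X$. It therefore suffices to prove the bound under the present distribution.

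On $H$, given also $Z$, the $X_i$ are independent with means
$$\varphi_i(\theta_i)=\frac{t_i/\epsilon+\epsilon Z_i}{1+t_iZ_i}.$$
On the interval $|\theta_i-R_i|\le\ln n$, differentiation gives
$$\varphi_i'(\theta_i)=\gamma\Big(\frac1\epsilon-\epsilon\Big)\frac{1-t_i^2}{(1+t_iZ_i)^2}=\gamma\Big(\frac1\epsilon-\epsilon\Big)(1+o(1)),\tag{2}$$
uniformly in $i$.

**Step 3: The denoiser.** Draw independent $\xi_i$ uniformly from $[-1,1]$. The codebooks, $O$, $R$ and $\xi$ are public.

On input $Z$, the denoiser recovers the block observations from $O^\top(R+\gamma Z)$. If no block is ambiguous, it outputs all ones. Otherwise it selects the first ambiguous block and its first witness $a$. Let $u\in\mathbb R^n$ be the unit vector along $y_a-g/2$, supported on that block. The denoiser outputs
$$f_i=\mathrm{sign}(v_i-\xi_i),\qquad\text{where }v=\frac{\sqrt n}{\ln n}\,Ou.$$

Except with probability $o(1)$, whenever a block is selected, all of the following hold.

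- The event $H$ occurs.
- We have $\|v\|_\infty\le1$, because $u$ is independent of $O$ and so $Ou$ is uniform on the sphere.
- We have $\big|\sum_if_iX_i-\sum_iv_i\varphi_i(\theta_i)\big|\le\sqrt n\ln n$, by Hoeffding's inequality over $\xi$ and $X$.
- If the selected signal $y$ is fresh, then $\|y-g/2\|\le\sqrt b$ and $|\langle u,y-g/2\rangle|\le\sqrt b/4$. This follows from its Gaussian posterior.

Call an outcome with these properties *regular*.

**Step 4: Two possible losses.** Reveal to the estimator the public variables, $Z$, and the signals of all unselected blocks. The signs $Z$ are independent of the signals and of $G$, and the blocks are independent. So the selected signal still has the posterior of Step 1.

Consider two regular outcomes with the same revealed information. In the first the selected signal is the witness, and in the second it is fresh. Their rotated signals $\theta$ and $\theta'$ satisfy
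$$\langle Ou,\theta-\theta'\rangle\ge\sqrt b/4,\qquad\|\theta-\theta'\|\le2\sqrt b.$$
By (2), the mean value theorem and the Cauchy–Schwarz inequality,
$$\sum_iv_i\big(\varphi_i(\theta_i)-\varphi_i(\theta_i')\big)\ge\gamma\Big(\frac1\epsilon-\epsilon\Big)\frac{\sqrt{nb}}{\ln n}\Big(\frac14-o(1)\Big)\ge\frac{c\,n^{5/6}}{\ln^3n}.$$
This dominates $2\sqrt n\ln n$. Hence the realized losses in the two outcomes differ by at least $c\,n^{-1/6}/\ln^3n$.

Any estimate must then miss by half this amount on all regular outcomes of one of the two types. Each type has conditional probability at least $1/6$. A block is selected with probability at least $c$, and irregular outcomes have total probability $o(1)$. So the estimator fails with constant probability.

Finally, pass to the distribution in which $Z$ is always generated by flipping $X$. There the flips are independent of $X$ and of the public variables. Fix public values whose Bayes failure probability is at least the average. This fixes a deterministic denoiser and a prior on the clean sequence, which proves the theorem. $\blacksquare$

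## Appendix E. Proof of Theorem 7

In both models we verify Definition 1 with $\sigma=\Theta(\sqrt n)$ and $\tau=s/n$.

**Finite channels.** Let $\mathcal X$ be the input alphabet, and let $\nu$ be uniform on the outputs. Take $B=[-1,1]^{n\times\mathcal X}$ with the averaged inner product. Encode the clean sequence by $x(i,a)=\mathbf 1\{x_i=a\}$. Let $f(i,a)$ be the loss of the $i$-th predicted symbol when the clean symbol is $a$. The realized loss is then $|\mathcal X|\langle f,x\rangle$.

Set $\sigma=c_W\sqrt n$, with $c_W$ small, and let $Q_x^s$ use the channel
$$W'(z\mid a)=\frac{W(z\mid a)-\tau\nu(z)}{1-\tau}.$$
Since $\tau\le c_W$, this is a valid channel. By continuity it has a right inverse $V$ whose entries are bounded in terms of $W$. That is,
$$\sum_zW'(z\mid a')V(z,a)=\mathbf 1\{a=a'\}.$$

SPLIT replaces each symbol by a draw from $\nu$ with probability $\tau$, which gives condition 2. The KL divergence per coordinate is at most $C_W\tau^2$, which gives condition 1 for small $c_W$.

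Let $T$ be the set of replaced coordinates, and define
$$\mathrm{EST}(f)=\frac1{s|\mathcal X|}\sum_{i\in T}\sum_af(i,a)\,V(Z_i,a)\,\frac{W(Z_i'\mid a)}{\nu(Z_i')}.$$
Given $Z'$, the coordinates are independent, and
$$\Pr[i\in T\mid Z']=\frac{\tau\nu(Z_i')}{W(Z_i'\mid x_i)}.$$
Hence the conditional mean of EST is $\langle f,x\rangle$. Each coordinate's term is at most $C_W/s$ in absolute value, and the total variance is at most $C_W/s$. Bernstein's inequality gives condition 3.

**Gaussian noise.** Let $B$ be the unit ball of the averaged inner product. Set $\sigma=\sqrt n/2$ and $Q_x^s=N(x,(1-\tau)I_n)$. SPLIT draws $G\sim N(0,I_n)$ and returns
$$Z'=Z+\sqrt\tau\,G,\qquad\mathrm{EST}(f)=\Big\langle f,\ Z-\frac{1-\tau}{\sqrt\tau}G\Big\rangle.$$
Condition 2 is immediate. Since $\tau\le1/2$, the KL divergence is $\frac n2(-\tau-\ln(1-\tau))\le n\tau^2/2$, which gives condition 1.

Under $Q_x^s$, the vector inside EST is independent of $Z'$. It has mean $x$ and covariance $\frac{1-\tau}\tau I_n$. So, given $Z'$, the error of EST is a centered Gaussian with variance at most $1/s$. This gives condition 3.

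The loss equals $\|f\|^2-2\langle f,x\rangle+\|x\|^2$. The first term is known, and Theorem 2 handles the second. We estimate the third by $\|Z\|^2-1$, whose error has fourth moment $O(n^{-2})$. $\blacksquare$

## Appendix F. Proof of Theorem 11

Draw $w$ uniformly from $\mathbb F_2^{n+1}$. A feature is a pair $(a,a\cdot w)$, with $a$ uniform in $\mathbb F_2^{n+1}$. Every clean label is $+1$, so the noisy labels carry no information about $w$.

The $n$ sampled vectors are linearly independent with probability at least
$$1-\sum_{i=0}^{n-1}2^{i-n-1}\ge\frac12.$$
In that case exactly two vectors $w_1,w_2$ are consistent with the sample, and they are equally likely. Let $w_1$ be the lexicographically first. The learning algorithm outputs the classifier that predicts $+1$ on $(a,t)$ if and only if $t=a\cdot w_1$.

Its test error is $0$ if $w=w_1$, and $1/2$ if $w=w_2$. Every estimate is therefore off by at least $1/4$ with conditional probability at least $1/2$. Averaging over $w$ gives a feature distribution under which $\Pr[\mathrm{Err}\ge1/4]\ge1/4$. $\blacksquare$
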